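# Nonparametric Regression on an Arbitrary Compact Riemannian Manifold under α-Mixing: Exit Times Determine the Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the regression function of a real response on a covariate with values in a compact Riemannian manifold, from an α-mixing sample. For every sample size and every order of smoothness, we determine the minimax mean squared error up to constants that depend neither on the manifold nor on its dimension. The geometry enters through a single function: the largest mean time $T(v)$ that Brownian motion needs to leave a set of volume $v$. Over a class of smoothness $s$ and radius $L$, the risk is of order $\min\{1,\inf_v[L^2T(v)^s+1/(nv)]\}$, and an explicit kernel estimator attains it. Consequently, the classical rate holds uniformly over a family of manifolds if and only if the family satisfies a uniform Faber–Krahn inequality. Under a lower bound on the Ricci curvature, a second estimator is minimax without any smoothness of the design density.

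**Key words:** Nonparametric regression, Kernel method, Riemannian manifolds, Mixing condition, Minimax risk, Mean exit time

## 1. Introduction

Directions, rotations, shapes and tensors are covariates that live on curved spaces. Regression on such covariates arises in the earth sciences, biology and imaging; see Mardia and Jupp (2000) and Pennec (2006). The spaces involved may be thin, strongly curved or of high dimension, so it is natural to ask how their geometry affects the precision that a sample of given size allows.

For independent observations, Pelletier (2005, 2006) introduced kernel density and regression estimators based on the geodesic distance. Cheng and Wu (2013) studied local linear regression, and Lee et al. (2027) treated confidence intervals and bandwidth selection for Pelletier's estimators. For α-mixing observations, density estimation was considered by Abdillahi Isman et al. (2025) and regression by Nefzi, Khardani and Yao (2025). Theorem 4.1 of the latter paper, which is our starting point, states that Pelletier's estimator $\hat r$ on a $d$-dimensional manifold $\mathcal M$ satisfies

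$$\sup_{x\in\mathcal M}\mathbb E(\hat r(x)-r(x))^2\le C_{\mathcal M}\Big(h^4+\frac1{nh^d}\Big).\tag{1}$$

It assumes twice continuously differentiable functions, mixing coefficients of order $j^{-\nu}$ with $\nu>2$, and a bandwidth $h$ below a threshold set by the injectivity radius and the sectional curvature. The dependence of $C_{\mathcal M}$ on the manifold is not specified.

Other works control the constants through geometric hypotheses. The finite-sample bounds of Bae and Polonik (2026), for an unknown submanifold, depend on its dimension, volume, diameter, injectivity radius and curvature. Berenfeld and Hoffmann (2021) work under a lower bound on the reach. The most general framework that we know is that of Castillo et al. (2014), Cleanthous et al. (2020) and, for the pointwise risk, Cleanthous et al. (2023). It covers all orders of smoothness by means of the Laplacian, and assumes volume doubling and Gaussian bounds on the heat kernel. All these hypotheses are sufficient conditions for the Euclidean rate. We know of no result that identifies the risk on a manifold subject to no such condition.

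This paper gives such a result. On every compact manifold, the minimax value of the left-hand side of (1) is comparable to

$$\min\Big\{1,\ \inf_{0<v\le1/2}\Big[L^2T(v)^s+\frac1{nv}\Big]\Big\},$$

where $s>0$ is the smoothness, $L$ is the radius of the smoothness class, and $T(v)$ is the largest mean exit time from a set of volume $v$. The constants in the upper and lower bounds are the same for all manifolds of all dimensions. The order in (1) is recovered with $s=2$ and $v=h^d$, under weaker assumptions. The upper bound requires a new kernel, because Pelletier's estimator does not satisfy it (Remark 4.3).

From this theorem we deduce a necessary and sufficient geometric condition for the classical rate. We also remove all smoothness of the design density when the Ricci curvature is bounded below, and we give sup-norm bounds whose constants are again free of the geometry. As in Pelletier (2006) and Nefzi et al. (2025), the manifold is known.

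Section 2 introduces the setting, the estimators and the assumptions. Section 3 collects four lemmas, Section 4 states the main results, and Section 5 contains the proofs.

## 2. Preliminaries and estimators

### 2.1 Theoretical framework

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. Let $\mu$ be its volume measure, normalized so that $\mu(\mathcal M)=1$.

We observe $Z_1,\dots,Z_n$ from a strictly stationary process $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, with values in $\mathcal M\times\mathbb R$. We write $f$ for the density of $X_0$ with respect to $\mu$, and set

$$r(x)=\mathbb E(Y_0\mid X_0=x),\qquad \varphi=rf.$$

The mixing coefficients are

$$\alpha(j)=\sup\big\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:\ E\in\sigma(Z_i,\,i\le0),\ E'\in\sigma(Z_i,\,i\ge j)\big\}.$$

### 2.2 Geometrical setting

We denote by $\|\cdot\|$ the supremum norm on bounded Borel functions, and also the associated operator norm. Let $\Delta=\operatorname{div}\operatorname{grad}$, and let $P_t=e^{t\Delta}$ be the heat semigroup, with kernel $p_t$ relative to $\mu$. The resolvent

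$$R_t=(I-t\Delta)^{-1}=\int_0^\infty e^{-u}P_{tu}\,du$$

has a symmetric nonnegative kernel $\rho_t(x,y)$ with $\int\rho_t(x,y)\,d\mu(y)=1$. These operators commute and have norm one. On continuous functions they satisfy

$$(I-R_{t'})R_t=\frac{t'}{t}R_{t'}(I-R_t),\qquad I-P_t=\Big(I-P_t+\frac1t\int_0^tP_u\,du\Big)(I-R_t),\tag{2}$$

as one checks on the eigenfunctions of $\Delta$, whose span is dense.

**Smoothness.** Fix $s>0$ and put $m=\lceil s/2\rceil$. For a continuous function $g$, let

$$|g|_s=\sup_{t>0}\,t^{-s/2}\,\|(I-R_t)^mg\|.$$

If $g\in C^{2m}$, then $(I-R_t)^mg=(-t)^mR_t^m\Delta^mg$, so $|g|_{2m}=\|\Delta^mg\|$. In particular, $|g|_2=\|\Delta g\|$. For other values of $s$ this is the usual resolvent description of the interpolation spaces of $\Delta$ (Triebel, 1978, Section 1.14). On a fixed manifold it gives the Hölder class $C^s$ when $s$ is not an integer, a fact that the proofs do not use.

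**Exit times.** By a *domain* we mean a nonempty open set $U$ with smooth boundary and $\mu(U)\le1/2$. It need not be connected. Let $u_U$ solve

$$-\Delta u_U=1\ \text{ in }U,\qquad u_U=0\ \text{ on }\mathcal M\setminus U.$$

Thus $u_U(x)$ is the mean exit time from $U$ of the Brownian motion with generator $\Delta$ started at $x$. For $0<v\le1/2$, define

$$T(v)=T_{\mathcal M}(v)=\sup\{\|u_U\|:\ U\text{ a domain},\ \mu(U)\le v\}.$$

This function is positive and nondecreasing, and it is finite by Lemma 3.4.

We write $\lambda_1(U)$ for the first Dirichlet eigenvalue of $U$, and $\sigma$ for the $(d-1)$-dimensional measure divided by the volume of $\mathcal M$. Finally, $V(h)=\min_x\mu(B(x,h))$, where $B(x,h)$ is the open geodesic ball.

### 2.3 The estimators of interest

**The kernel estimator.** The smoothing parameter is a volume $v\in(0,1/2]$. Put $t=2^{m+1}T(v)$ and split the resolvent as $R_t=F+G$, where $F$ and $G$ have the kernels

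$$F(x,y)=\min\{\rho_t(x,y),1/v\},\qquad G(x,y)=(\rho_t(x,y)-1/v)^+.$$

With $Q=\sum_{l=0}^{m-1}(I-R_t)^l$, define

$$K=\sum_{j\ge0}(QG)^jQF,\qquad k(\cdot,y)=\sum_{j\ge0}(QG)^jQ\,[F(\cdot,y)].\tag{3}$$

Lemma 3.2 shows that these series converge. With $a$ the lower bound on $f$ in **H3** below, the estimator is

$$r_n(x)=\frac{\varphi_n(x)}{\max\{f_n(x),a\}},\qquad f_n(x)=\frac1n\sum_{i=1}^nk(x,X_i),\qquad\varphi_n(x)=\frac1n\sum_{i=1}^nY_i\,k(x,X_i).$$

For the supremum norm we smooth once more and use $r_n^*=K\varphi_n/\max\{Kf_n,a\}$.

**An estimator for rough designs.** This construction assumes $\mathrm{Ric}\ge-\kappa$ for some $\kappa\ge0$. Fix $\eta\in(0,1/2)$, depending only on $(m,d,\kappa)$, so small that

$$\Lambda=(1-\eta)^{-d}e^{\eta/2+2d\kappa\eta}\quad\text{satisfies}\quad\Lambda-\Lambda^{-1}\le2^{-m-1}.$$

Given $h\in(0,1]$, take a maximal $\eta h$-separated set $\{x_j\}$ and its Voronoi partition $\{C_j\}$, with ties broken by index. Then $B(x_j,\eta h/2)\subset C_j\subset B(x_j,\eta h)$.

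For $y\in C_j$, let $\bar Y(y)$ and $Ng(y)$ be the averages of $Y_i$ and of $g(X_i)$ over the indices with $X_i\in C_j$. If there is no such index, put $\bar Y(y)=0$ and $Ng(y)=g(x_j)$. With $S=I-(I-P_{h^2})^m$, define

$$\tilde r_n=\sum_{l\ge0}\big((I-N)S\big)^l\,\bar Y.\tag{4}$$

We show in Section 5.9 that this series converges for every sample.

### 2.4 Assumptions

Fix $0<a\le1\le b$, $A>0$ and $L>0$.

**H1:** $|Y_0|\le1$.

**H2:** $\alpha(j)\le Aj^{-2}$ for all $j\ge1$.

**H3:** $f\ge a$, and for every $j\ge1$ the pair $(X_0,X_j)$ has a density bounded by $b$ with respect to $\mu\otimes\mu$.

**H4:** $f$ and $\varphi$ are continuous, $|f|_s\le L$ and $|\varphi|_s\le L$.

In Section 4.2, **H4** is replaced by:

**H5:** $r$ is continuous and $|r|_s\le L$.

Throughout, $c>0$ denotes a constant that depends only on $s$, and $C$ a constant that depends only on $(s,a,b,A)$. Neither depends on $\mathcal M$, $d$, $L$, $n$ or $v$.

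### 2.5 Comments

- After rescaling $Y$ and the volume, **H1**–**H4** with $s=2$ follow from the conditions used for (1). These include the positivity of $f$ and the mixing of the pairs $(X_i,Y_i)$, both of which enter the proofs of Nefzi et al. (2025). Here the exponent $\nu=2$ is allowed, and only the traces of the Hessians need to be bounded.
- Integrating the joint density in **H3** gives $f\le b$ almost everywhere.
- Several ingredients are classical. Splitting a Markov kernel into a bounded part and a small remainder goes back to Doeblin, and $I-(I-R_t)^m$ is iterated Tikhonov smoothing. The series (4) adapts the reconstruction method of Feichtinger and Gröchenig (1992) for irregular sampling. The lower bound is a two-point argument in the spirit of Donoho and Liu (1991). Our contribution is to show that the one function $T$ controls both the remainder $G$ and the least favourable pair.

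## 3. Auxiliary results

The first lemma replaces pointwise heat kernel bounds. The resolvent kernel may be very large, but the mass lying above the level $1/v$ is always controlled.

**Lemma 3.1.** *For all $t>0$, $v\in(0,1/2]$ and $x\in\mathcal M$,*

$$\int\Big(\rho_t(x,y)-\frac1v\Big)^+d\mu(y)\le\frac{T(v)}t.$$

**Lemma 3.2.** *The series (3) converge in norm, and $Kg(x)=\int k(x,y)g(y)\,d\mu(y)$ for every bounded Borel function $g$. For all $x$ and $y$,*

$$|k(x,y)|\le\frac{2^{m+1}}v,\qquad\int|k(x,y)|\,d\mu(y)\le2^{m+1}.\tag{5}$$

*Moreover, for every continuous $g$,*

$$\|Kg-g\|\le2\,|g|_s\,\big(2^{m+1}T(v)\big)^{s/2}.\tag{6}$$

The next lemma is the usual covariance estimate, in a form that involves no geometry.

**Lemma 3.3.** *Assume **H2** and **H3**, and let $v\in(0,1]$. Let $W_i=\psi(X_i)\zeta(Z_i)$, where $|\psi|\le1/v$, $\int|\psi|\,d\mu\le1$ and $|\zeta(Z_i)|\le1$. With $C_0=9b^2+8A$,*

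$$\sum_{j\in\mathbb Z}|\operatorname{Cov}(W_0,W_j)|\le\frac{C_0}v,\qquad\operatorname{Var}\Big(\frac1n\sum_{i=1}^nW_i\Big)\le\frac{C_0}{nv}.$$

The last lemma gathers known ways of estimating exit times; see Talenti (1976), Carron (1996) and Grigor'yan and Telcs (2012). We include the short proofs.

**Lemma 3.4.**

1. *Let $J$ be positive and continuous on $(0,1/2]$. If $\sigma(\partial U)\ge J(\mu(U))$ for all domains, then $T(v)\le\int_0^vw\,J(w)^{-2}dw$. In particular, $T(v)\le C_{\mathcal M}v^{2/d}$ for some finite $C_{\mathcal M}$.*
2. *Every domain satisfies $\lambda_1(U)\ge1/T(\mu(U))$.*
3. *Let $D,\theta>0$ and $v_0\le1/2$. If $\lambda_1(U)\ge\theta\mu(U)^{-2/D}$ for all domains with $\mu(U)\le v_0$, then $T(v)\le\frac{D+2}{2\theta}v^{2/D}$ for $v\le v_0$.*

## 4. Non-asymptotic results

We begin with an upper bound for $r_n$ and a lower bound for all estimators.

**Proposition 4.1.** *Under **H1**–**H4**, for all $n\ge1$ and $v\in(0,1/2]$,*

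$$\sup_{x\in\mathcal M}\mathbb E(r_n(x)-r(x))^2\le C\Big(L^2T(v)^s+\frac1{nv}\Big).$$

**Proposition 4.2.** *Let $\mathcal P_0$ be the set of laws of i.i.d. sequences with $f\equiv1$, $|Y_0|\le1$, and $r$ continuous with $|r|_s\le L$. For all $n\ge1$, all $v\in(0,1/2]$ and every estimator $\hat r$,*

$$\sup_{\mathbb P\in\mathcal P_0}\sup_{x\in\mathcal M}\mathbb E(\hat r(x)-r(x))^2\ge c\,\max\Big\{\frac1n,\ \min\Big(1,\ L^2T(v)^s,\ \frac1{nv}\Big)\Big\}.$$

Every law in $\mathcal P_0$ satisfies **H1**–**H5**.

### 4.1 Rate of convergence in mean squared error

Define the minimax risk

$$\mathcal R_n(\mathcal M,L)=\inf_{\hat r}\ \sup_{\mathbb P}\ \sup_{x\in\mathcal M}\mathbb E(\hat r(x)-r(x))^2,$$

where $\hat r$ ranges over all estimators and $\mathbb P$ over all laws satisfying **H1**–**H4**.

**Theorem 4.1.** *For every manifold $\mathcal M$ as in Section 2.1, every $s>0$, every $L>0$ and every $n\ge1$,*

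$$c\,\Psi\le\mathcal R_n(\mathcal M,L)\le C\,\Psi,\qquad\text{where}\quad\Psi=\min\Big\{1,\ \inf_{0<v\le1/2}\Big[L^2T(v)^s+\frac1{nv}\Big]\Big\}.$$

*The constant $c$ depends only on $s$, and $C$ only on $(s,a,b,A)$.*

**Remark 4.1.** On a fixed manifold, take $v=h^d$ in Proposition 4.1. By Lemma 3.4 the bound is at most a constant times $h^{2s}+1/(nh^d)$. For $s=2$ this is the right-hand side of (1), and it gives the rate $n^{-4/(4+d)}$.

The theorem tells us exactly when a polynomial rate holds with one constant over a whole family of manifolds.

**Corollary 4.1.** *Let $D>0$, and let $\mathfrak M$ be any family of manifolds as in Section 2.1, possibly of different dimensions. The following statements are equivalent, all constants being uniform over $\mathcal M\in\mathfrak M$.*

1. *There is $C_1$ such that $\mathcal R_n(\mathcal M,1)\le C_1n^{-2s/(2s+D)}$ for all $n$.*
2. *There are $C_2$ and $v_0\in(0,1/2]$ such that $T_{\mathcal M}(v)\le C_2v^{2/D}$ for $v\le v_0$.*
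3. *There are $\theta>0$ and $v_0\in(0,1/2]$ such that the Faber–Krahn inequality $\lambda_1(U)\ge\theta\mu(U)^{-2/D}$ holds for all domains with $\mu(U)\le v_0$.*

*In particular, statement 1 holds for one value of $s$ if and only if it holds for all.*

Geometric comparison theorems also become statistical ones, with no loss in high dimension.

**Corollary 4.2.** *If $d\ge2$ and $\mathrm{Ric}\ge d-1$, then $\mathcal R_n(\mathcal M,L)\le C\,\mathcal R_n(\mathbb S^d,L)$ for all $n$ and $L$, where $\mathbb S^d$ is the unit sphere and $C$ does not depend on $d$.*

**Remark 4.2.** The volumes of balls do not determine the risk. Let $d\ge2$ and $n\ge2$. Take the unit sphere and a much smaller sphere, remove a ball of radius $\delta$ from each, and glue them along the boundaries. Smooth the metric, changing it by at most a bounded factor. Every ball of radius $h\le1$ then has measure comparable to $h^d$, uniformly in the construction.

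Choose the small sphere $U$ so that $\mu(U)\le1/n$. Points have zero capacity when $d\ge2$, so $\lambda_1(U)\le1$ for small $\delta$. Lemma 3.4 gives $T(1/n)\ge1$, and Proposition 4.2 gives $\mathcal R_n(\mathcal M,1)\ge c$.

### 4.2 Design densities without smoothness

Under a lower Ricci bound, the volumes of balls do determine the risk, and $f$ may be merely measurable. No upper curvature bound is needed, nor any lower bound on the volume or the injectivity radius.

**Theorem 4.2.** *Suppose that $\mathrm{Ric}\ge-\kappa$. There are $c',C'>0$, depending only on $(s,a,b,A,d,\kappa)$, with the following properties. Under **H1**–**H3** and **H5**, for all $n\ge1$ and $h\in(0,1]$,*

$$\sup_{x\in\mathcal M}\mathbb E(\tilde r_n(x)-r(x))^2\le C'\Big(L^2h^{2s}+\frac1{nV(h)}\Big).\tag{7}$$

*If $L\ge1$, the minimax risk $\mathcal R_n'$ over the laws satisfying **H1**–**H3** and **H5** obeys*

$$c'\Psi'\le\mathcal R'_n\le C'\Psi',\qquad\text{where}\quad\Psi'=\min\Big\{1,\ \inf_{0<h\le1}\Big[L^2h^{2s}+\frac1{nV(h)}\Big]\Big\}.\tag{8}$$

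We do not know the minimax risk under **H5** when no curvature bound is imposed.

**Remark 4.3.** Consider the thin flat torus $(\mathbb R/\mathbb Z)^{d'}\times(\mathbb R/\varepsilon\mathbb Z)^{d-d'}$, with $1\le d'<d$ and $\varepsilon\le1$. Here $V(h)\asymp h^{d'}\min(1,h/\varepsilon)^{d-d'}$. For $L=1$, (8) gives, uniformly in $n$ and $\varepsilon$,

$$\mathcal R_n'\asymp\max\Big\{n^{-2s/(2s+d')},\ \big(\varepsilon^{d-d'}/n\big)^{2s/(2s+d)}\Big\}.$$

Pelletier's estimator requires $h<\varepsilon/2$, so its window has measure at most $\varepsilon^{d'}$, and it returns $0$ when the window is empty. Take $f\equiv1$ and $r\equiv1/2$. If $n\varepsilon^{d'}\le1/2$, its mean squared error is at least $1/8$ for every admissible bandwidth.

The lower bound in Theorem 4.1 uses only $\mathcal P_0$, so $\Psi\le\mathcal R'_n/c$, which tends to zero uniformly in $\varepsilon$. Hence Pelletier's estimator attains neither of our minimax bounds.

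### 4.3 Uniform convergence

**Theorem 4.3.** *Under **H1**–**H4**, for all $n\ge1$ and $v\in(0,1/2]$,*

$$\mathbb E\|r_n^*-r\|^2\le C\Big(L^2T(v)^s+\frac1{nv^2}\Big).\tag{9}$$

*Suppose in addition that $\alpha(j)\le e^{-\gamma j}$ for some $\gamma>0$ and all $j\ge1$, that $n\ge3$, and that $nv\ge(\log n)^5$. Then*

$$\mathbb E\|r_n^*-r\|^2\le C_\gamma\Big(L^2T(v)^s+\frac{\log(1/v)}{nv}\Big),\tag{10}$$

*where $C_\gamma$ depends only on $(s,a,b,A,\gamma)$.*

**Remark 4.4.** Uniform convergence in probability follows whenever the right-hand side tends to zero, even if the manifold and its dimension change with $n$. On a fixed manifold, (10) gives $(\log n/n)^{2s/(2s+d)}$, the optimal Euclidean rate of Stone (1982). The proof uses no covering of $\mathcal M$.

## 5. Proofs

### 5.1 Proof of Lemma 3.1

Let $\psi$ be smooth with $0\le\psi\le1$, and put $w=R_t\psi$. Then $w$ is smooth and nonnegative, $\int w\,d\mu=\int\psi\,d\mu$, and

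$$-\Delta w=\frac{\psi-w}t\le\frac1t.$$

Let $\ell>v^{-1}\int\psi\,d\mu$ be a regular value of $w$, and put $U=\{w>\ell\}$. Markov's inequality gives $\mu(U)\le v$.

If $U$ is nonempty, it is a domain. The function $w-\ell-u_U/t$ is subharmonic in $U$ and vanishes on $\partial U$. Since $\mathcal M$ is connected, every component of $U$ has a nonempty boundary, so this function is nonpositive in $U$. Whether or not $U$ is empty, we obtain $w\le\ell+T(v)/t$ on $\mathcal M$.

By Sard's theorem we may let $\ell$ decrease to $v^{-1}\int\psi\,d\mu$. This gives, for every $x$,

$$\int\Big(\rho_t(x,y)-\frac1v\Big)\psi(y)\,d\mu(y)\le\frac{T(v)}t.$$

Fix $x$, and let $\psi$ tend almost everywhere to the indicator of $\{y:\rho_t(x,y)>1/v\}$, keeping $0\le\psi\le1$. Dominated convergence proves the lemma. ∎

### 5.2 Proof of Lemma 3.2

**Proof of (5).** We have $\|Q\|\le2^m$ and $\|F\|\le1$. By Lemma 3.1 and the choice of $t$, $\|G\|\le2^{-m-1}$. Hence $\|QG\|\le1/2$, the series converge, and

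$$K=(I-QG)^{-1}QF,\qquad\|(I-QG)^{-1}\|\le2.$$

Since $0\le F(\cdot,y)\le1/v$, the first bound in (5) follows.

Each term of the series for $k$ is a finite linear combination of iterated integrals. Therefore $k$ is jointly measurable, and Fubini's theorem shows that it is the kernel of $K$. Applying $K$ to $g=\operatorname{sign}k(x,\cdot)$ gives

$$\int|k(x,y)|\,d\mu(y)\le\|K\|\le2^{m+1}.$$

**Proof of (6).** Summing the geometric series gives $QR_t=I-(I-R_t)^m$. Consequently,

$$(I-QG)(g-Kg)=g-QGg-QFg=g-QR_tg=(I-R_t)^mg.$$

It follows that $\|g-Kg\|\le2\|(I-R_t)^mg\|\le2|g|_s\,t^{s/2}$. ∎

### 5.3 Proof of Lemma 3.3

By **H3**, $\mathbb EW_0^2\le b/v$, $\mathbb E|W_0|\le b$, and $\mathbb E|W_0W_j|\le b$ for $j\ge1$. The covariance inequality for bounded variables (see Bradley, 2007) gives $|\operatorname{Cov}(W_0,W_j)|\le4\alpha(j)v^{-2}$. Therefore

$$|\operatorname{Cov}(W_0,W_j)|\le\min\{2b^2,\ 4Aj^{-2}v^{-2}\},\qquad j\ge1.$$

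Use the first bound for $j\le j_0=\lceil1/v\rceil$ and the second for $j>j_0$. Since $j_0\le2/v$ and $\sum_{j>j_0}j^{-2}\le v$,

$$\sum_{j\in\mathbb Z}|\operatorname{Cov}(W_0,W_j)|\le\frac bv+2\Big(\frac{4b^2}v+\frac{4A}v\Big)\le\frac{C_0}v.$$

The variance bound follows by stationarity. ∎

### 5.4 Proof of Lemma 3.4

Let $U$ be a domain with $\mu(U)\le v$. Put $u=u_U$ and $\beta(\ell)=\mu(u>\ell)$. By Sard's theorem, almost every $\ell\in(0,\|u\|)$ is a regular value, and for such $\ell$ the set $\{u>\ell\}$ is a domain.

**Part 1.** At a regular value, the divergence theorem and the coarea formula give

$$\int_{\{u=\ell\}}|\nabla u|\,d\sigma=\beta(\ell),\qquad\int_{\{u=\ell\}}|\nabla u|^{-1}d\sigma=-\beta'(\ell).$$

By the Cauchy–Schwarz inequality, $J(\beta)^2\le-\beta\beta'$. Put $\Phi(z)=\int_0^zwJ(w)^{-2}dw$, which we may assume finite. The function $\Phi\circ\beta$ is nonincreasing, and its derivative is at most $-1$ almost everywhere. Hence $\|u\|\le\Phi(v)$.

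Every compact connected manifold satisfies an isoperimetric inequality with $J(w)=c_{\mathcal M}w^{1-1/d}$ and $c_{\mathcal M}>0$ (Chavel, 2006). This gives the last assertion.

**Part 2.** Let $e\ge0$ be a first Dirichlet eigenfunction of $U$. Then

$$\int_Ue\,d\mu=\int_Ue\,(-\Delta u)\,d\mu=\lambda_1(U)\int_Ueu\,d\mu\le\lambda_1(U)\,T(\mu(U))\int_Ue\,d\mu.$$

**Part 3.** Put $\Gamma(\ell)=\int(u-\ell)^+d\mu$, so that $\Gamma'=-\beta$ almost everywhere. At a regular value, integration by parts gives $\int_{\{u>\ell\}}|\nabla u|^2d\mu=\Gamma(\ell)$. The Cauchy–Schwarz inequality and the hypothesis then give

$$\Gamma^2\le\beta\int\big((u-\ell)^+\big)^2d\mu\le\theta^{-1}\beta^{1+2/D}\,\Gamma.$$

Thus $\Gamma(0)\le\theta^{-1}v^{1+2/D}$, and

$$-\big(\Gamma^{2/(D+2)}\big)'\ge\frac2{D+2}\,\theta^{D/(D+2)}\quad\text{almost everywhere on }(0,\|u\|).$$

Integrating yields $\|u\|\le\frac{D+2}{2\theta}v^{2/D}$. ∎

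### 5.5 Proof of Proposition 4.1

Since $f\ge a$, we have $|\max\{f_n,a\}-f|\le|f_n-f|$. Together with $|r|\le1$, this gives

$$|r_n-r|=\frac{|\varphi_n-r\max\{f_n,a\}|}{\max\{f_n,a\}}\le\frac{|\varphi_n-\varphi|+|f_n-f|}a.\tag{11}$$

We have $\mathbb Ef_n=Kf$ and $\mathbb E\varphi_n=K\varphi$. By (6) and **H4**, both biases are at most $2L(2^{m+1}T(v))^{s/2}$.

By (5), Lemma 3.3 applies with $\psi=2^{-m-1}k(x,\cdot)$ and with $\zeta(Z_i)$ equal to $1$ or to $Y_i$. Both variances are therefore at most $4^{m+1}C_0/(nv)$. Substituting in (11),

$$\mathbb E(r_n(x)-r(x))^2\le\frac4{a^2}\Big(4L^2\big(2^{m+1}T(v)\big)^s+\frac{4^{m+1}C_0}{nv}\Big).\qquad∎$$

### 5.6 Proof of Proposition 4.2

**Step 1: a two-point bound.** Let $v\in(0,1]$ and $x_0\in\mathcal M$. Suppose that a continuous function $g$ and a number $\delta>0$ satisfy

$$0\le g\le1,\quad g(x_0)\ge\tfrac12,\quad\int g^2d\mu\le v,\quad\delta|g|_s\le L,\quad\delta\le\tfrac13\min\{1,(nv)^{-1/2}\}.\tag{12}$$

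Under $\Pi_0$, let $X\sim\mu$ and let $Y$ be independent of $X$ and uniform on $[-1,1]$. Let $\Pi_1$ have density $1+3\delta yg(x)$ with respect to $\Pi_0$. Both laws have $f\equiv1$, and their regression functions are $r^{(0)}=0$ and $r^{(1)}=\delta g$. The corresponding i.i.d. laws belong to $\mathcal P_0$.

The chi-square divergence between the laws of the two samples is

$$\Big(1+3\delta^2\int g^2d\mu\Big)^n-1\le e^{1/3}-1<1,$$

so their total variation distance is at most $1/2$. Now use $z^2+(z-z')^2\ge z'^2/2$ and integrate against the minimum of the two sample densities. For every estimator, this gives

$$\max_{i=0,1}\mathbb E_i\big(\hat r(x_0)-r^{(i)}(x_0)\big)^2\ge\frac14\Big(\frac\delta2\Big)^2\cdot\frac12=\frac{\delta^2}{32}.\tag{13}$$

The choice $g\equiv1$, $v=1$, $\delta=1/(3\sqrt n)$ proves the bound $c/n$.

**Step 2: a smooth function built from an exit time.** Let $U$ be a domain with $\mu(U)\le v$. Put $u=u_U$ and $\tau=\|u\|$, and choose $x_0$ with $u(x_0)=\tau$. We claim that

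$$R_tu\ge u-t\qquad\text{for all }t>0.\tag{14}$$

Since $u$ is Lipschitz and nonnegative, $R_tu$ is of class $C^2$ and nonnegative. The function $\chi=R_tu-u+t$ is therefore positive outside $U$. Inside $U$ it satisfies $\chi=t\Delta\chi$. A negative minimum of $\chi$ would lie in $U$, at a point where $\Delta\chi\ge0$, which is impossible. This proves (14).

Now take $t=\tau/(2m)$ and $g=R_t^m(u/\tau)$. Then $0\le g\le1$, and

$$\int g^2d\mu\le\int g\,d\mu=\int\frac u\tau\,d\mu\le v.$$

Iterating (14) gives $R_t^mu\ge u-mt$, so $g(x_0)\ge1/2$.

By the first identity in (2), for every $t'>0$,

$$(I-R_{t'})^mg=(t'/t)^mR_{t'}^m(I-R_t)^m(u/\tau).$$

We also have the trivial bound $\|(I-R_{t'})^mg\|\le2^m$. Since $s/2\le m$,

$$\|(I-R_{t'})^mg\|\le2^m\min\{1,(t'/t)^m\}\le2^m(t'/t)^{s/2}.$$

Hence $|g|_s\le c_s\tau^{-s/2}$, with $c_s=2^m(2m)^{s/2}$.

**Step 3: conclusion.** The conditions (12) hold with

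$$\delta=\tfrac13\min\{1,\ L\tau^{s/2}/c_s,\ (nv)^{-1/2}\}.$$

Apply (13), and choose domains for which $\tau$ tends to $T(v)$. ∎

### 5.7 Proof of Theorem 4.1

The upper bound follows from Proposition 4.1 and from the fact that the zero estimator has risk at most $1$.

For the lower bound, if $\Psi\le4/n$, the term $c/n$ in Proposition 4.2 suffices. Otherwise take $v=2/(n\Psi)<1/2$. Then $1/(nv)=\Psi/2$, and the definition of $\Psi$ forces $L^2T(v)^s\ge\Psi/2$. Since $\Psi\le1$, Proposition 4.2 gives $\mathcal R_n(\mathcal M,L)\ge c\Psi/2$. ∎

### 5.8 Proofs of Corollaries 4.1 and 4.2

**Proof of Corollary 4.1.** Statements 2 and 3 are equivalent by parts 2 and 3 of Lemma 3.4. Statement 2 implies statement 1 by Proposition 4.1 with $v=v_0n^{-D/(2s+D)}$.

Assume statement 1. With $c$ the constant of Proposition 4.2, put

$$\varepsilon_n=\frac{2C_1}c\,n^{-2s/(2s+D)},\qquad v_n=\frac1{n\varepsilon_n}=\frac c{2C_1}\,n^{-D/(2s+D)}.$$

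There is $n_0$, independent of $\mathcal M$, such that $\varepsilon_n\le1$ and $v_n\le1/2$ for $n\ge n_0$. For these $n$, Proposition 4.2 gives

$$\min\{1,\ T(v_n)^s,\ \varepsilon_n\}\le\varepsilon_n/2.$$

Hence $T(v_n)^s\le\varepsilon_n/2$, and the right-hand side is a fixed multiple of $v_n^{2s/D}$. Since $T$ is nondecreasing, $v_n\downarrow0$ and $v_n\le2v_{n+1}$, statement 2 holds for $v\le v_{n_0}$. ∎

**Proof of Corollary 4.2.** Let $\omega(\vartheta)$ be the normalized volume of a cap of radius $\vartheta$ in $\mathbb S^d$, and define $J$ by $J(\omega(\vartheta))=\omega'(\vartheta)$. The Lévy–Gromov inequality (Gromov, 1999, Appendix C) states that $\sigma(\partial U)\ge J(\mu(U))$ for every domain of $\mathcal M$.

Let $\omega(\vartheta_v)=v$. By Lemma 3.4,

$$T_{\mathcal M}(v)\le\int_0^v\frac{w\,dw}{J(w)^2}=\int_0^{\vartheta_v}\frac{\omega(\vartheta)}{\omega'(\vartheta)}\,d\vartheta.$$

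The mean exit time from a cap is radial, with radial derivative $-\omega/\omega'$. The last integral is thus its value at the centre of the cap of volume $v$. Hence $T_{\mathcal M}\le T_{\mathbb S^d}$, and it remains to apply Theorem 4.1 to both manifolds. ∎

### 5.9 Proof of Theorem 4.2

We use three standard consequences of $\mathrm{Ric}\ge-\kappa$; see Li and Yau (1986) and Schoen and Yau (1994).

- *The Li–Yau Harnack inequality.* For $0<t_1<t_2$ and all $x,y,z$,
$$p_{t_1}(x,z)\le p_{t_2}(y,z)\Big(\frac{t_2}{t_1}\Big)^d\exp\Big(\frac{\operatorname{dist}(x,y)^2}{2(t_2-t_1)}+2d\kappa(t_2-t_1)\Big).$$
- *The Bishop–Gromov inequality.* For $h\le1$, $\mu(B(x,\eta h/2))\ge c(d,\kappa,\eta)\,\mu(B(x,h))$.
- *The Laplacian comparison theorem.* In the weak sense on $B(x,1)$, $\Delta\operatorname{dist}(x,\cdot)^2\le\gamma_0$, where $\gamma_0=2d+2\sqrt{d\kappa}$.

**Step 1: a deterministic majorant of $(I-N)S$.** Put $t=h^2$. For $y\in C_j$, the Harnack inequality gives

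$$\Lambda^{-1}p_{(1-\eta)t}(x_j,z)\le p_t(y,z)\le\Lambda\,p_{(1+\eta)t}(x_j,z).$$

Let $w(y,z)$ be the difference between the upper and lower bounds, and let $M_0$ be the operator with kernel $w$. Then $w\ge0$ and $\|M_0\|=\Lambda-\Lambda^{-1}\le2^{-m-1}$.

For $y,y'$ in the same cell, $|p_t(y,z)-p_t(y',z)|\le w(y,z)$. Since $N$ averages over points of the cell, $|(I-N)P_tg|\le M_0|g|$ for every bounded Borel $g$. As $S=P_t\sum_{l<m}(I-P_t)^l$, we obtain the pointwise inequality

$$|(I-N)Sg|\le M|g|,\qquad M=M_0\sum_{l=0}^{m-1}(I+P_t)^l.\tag{15}$$

The operator $M$ has a nonnegative kernel, does not depend on the sample, and satisfies $\|M\|\le1/2$. In particular, (4) converges for every sample.

**Step 2: the error equation.** By (4),

$$\big(I-(I-N)S\big)(\tilde r_n-r)=\xi,\qquad\xi=(\bar Y-Nr)-(I-N)(I-P_t)^mr.$$

By (15), $|\tilde r_n-r|\le\sum_{l\ge0}M^l|\xi|$. Because $M$ is deterministic, Minkowski's integral inequality gives

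$$\sup_x\big(\mathbb E(\tilde r_n(x)-r(x))^2\big)^{1/2}\le2\sup_y\big(\mathbb E\,\xi(y)^2\big)^{1/2}.\tag{16}$$

The second identity in (2), together with **H5**, gives

$$\|(I-N)(I-P_t)^mr\|\le2\cdot3^mLh^s.\tag{17}$$

**Step 3: the noise in one cell.** Let $y\in C_j$, and put

$$q=\mathbb P(X_0\in C_j),\qquad\hat q=\frac1n\sum_{i=1}^n1_{C_j}(X_i),\qquad\hat e=\frac1n\sum_{i=1}^n1_{C_j}(X_i)\big(Y_i-r(X_i)\big).$$

Then $q\ge a\mu(C_j)$ and $\mathbb E\hat e=0$.

If $\hat q\ge q/2$, then $|\bar Y(y)-Nr(y)|\le2|\hat e|/q$. Otherwise, including when the cell is empty, $|\bar Y(y)-Nr(y)|\le2\le4|\hat q-q|/q$.

Apply Lemma 3.3 with $v=\mu(C_j)$, $\psi=1_{C_j}/\mu(C_j)$, and $\zeta(Z_i)$ equal to $1$ or to $(Y_i-r(X_i))/2$. This gives

$$\mathbb E(\hat q-q)^2\le\frac{C_0\mu(C_j)}n,\qquad\mathbb E\hat e^2\le\frac{4C_0\mu(C_j)}n.$$

By the Bishop–Gromov inequality, it follows that

$$\mathbb E\big(\bar Y(y)-Nr(y)\big)^2\le\frac{32C_0}{a^2n\mu(C_j)}\le\frac{C'}{nV(h)}.$$

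With (16) and (17), this proves (7). The upper bound in (8) follows, using the zero estimator when $\Psi'=1$.

**Step 4: the lower bound.** We first show that

$$h\le1\ \text{ and }\ V(h)\le v\le\tfrac12\quad\Longrightarrow\quad T(v)\ge\frac{h^2}{4\gamma_0}.\tag{18}$$

Choose $x$ with $\mu(B(x,h))\le v$, and a domain $U$ with $\overline{B(x,h/2)}\subset U\subset B(x,h)$. The function

$$\phi=\frac{h^2/4-\operatorname{dist}(x,\cdot)^2}{\gamma_0}$$

satisfies $-\Delta\phi\le1$ weakly in $U$, and $\phi\le0$ on $\partial U$. The weak maximum principle gives $u_U(x)\ge\phi(x)$, which proves (18).

If $\Psi'\le4/n$, the lower bound in (8) follows from the term $c/n$ in Proposition 4.2. Otherwise put $v=2/(n\Psi')<1/2$, and define $h$ by $L^2h^{2s}=\Psi'/2$. Since $L\ge1$, we have $h\le1$.

The definition of $\Psi'$ gives $1/(nV(h))\ge\Psi'/2$, that is, $V(h)\le v$. By (18), $L^2T(v)^s\ge(4\gamma_0)^{-s}\Psi'/2$. Proposition 4.2 now yields $\mathcal R_n'\ge c'\Psi'$. ∎

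### 5.10 Proof of Theorem 4.3

The map $x\mapsto\rho_t(x,\cdot)$ is continuous into $L^1(\mu)$, and hence so are $x\mapsto F(x,\cdot)$ and $x\mapsto G(x,\cdot)$. It follows that $K$ maps bounded Borel functions to continuous functions. In particular, $\|r_n^*-r\|$ is measurable.

As in (11),

$$\|r_n^*-r\|\le a^{-1}\big(\|K\varphi_n-\varphi\|+\|Kf_n-f\|\big).$$

We treat $\varphi_n$; the argument for $f_n$ is identical. Put $e_n=\varphi_n-\mathbb E\varphi_n$, so that

$$K\varphi_n-\varphi=Ke_n+(K+I)(K\varphi-\varphi).$$

By Lemma 3.2, the second term has norm at most $CLT(v)^{s/2}$.

Let $p\ge2$. Hölder's inequality and (5) give $\|Ke_n\|\le2^{m+1}v^{-1/p}\|e_n\|_{L^p(\mu)}$. By Jensen's inequality and Fubini's theorem,

$$\mathbb E\|Ke_n\|^2\le4^{m+1}v^{-2/p}\sup_y\big(\mathbb E|e_n(y)|^p\big)^{2/p}.\tag{19}$$

**Proof of (9).** Take $p=2$ in (19) and apply Lemma 3.3.

**Proof of (10).** We use Theorem 2 of Merlevède, Peligrad and Rio (2009). Let $(W_i)$ be stationary and centred, with $|W_i|\le B$ and $\alpha(j)\le e^{-\gamma j}$, and put $\Sigma=\sum_{j\in\mathbb Z}|\operatorname{Cov}(W_0,W_j)|$. There is $c_\gamma>0$, depending only on $\gamma$, such that for $n\ge2$ and $z>0$,

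$$\mathbb P\Big(\Big|\sum_{i=1}^nW_i\Big|\ge z\Big)\le2\exp\Big(-\frac{c_\gamma z^2}{n\Sigma+B^2+zB(\log n)^2}\Big).$$

Take $W_i=Y_ik(y,X_i)-K\varphi(y)$. By (5) and Lemma 3.3, both $B$ and $\Sigma$ are at most $C/v$. Integrating the tail bound gives

$$\big(\mathbb E|e_n(y)|^p\big)^{1/p}\le C_\gamma\Big(\sqrt{\frac p{nv}}+\frac{p(\log n)^2}{nv}\Big).$$

Choose $p=2+\log(1/v)$, so that $v^{-1/p}\le e$ and $p\le4\log(1/v)$. The conditions $n\ge3$ and $nv\ge(\log n)^5$ imply $p\le3\log n$. The second term above is then at most $\sqrt3$ times the first. Substitution in (19) proves (10). ∎
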